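# On the Latency of Sparse Access Patterns in Blockchain Sharding

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharded blockchain spreads its accounts over $s$ shards. Each transaction accesses at most $k$ shards, all within distance $d$ of its origin, and at most $l$ pending transactions access any one shard. The stateful scheduler of Adhikari, Busch and Popovic has latency $O(l\log s\cdot\min\{k,\sqrt s\}+d\log^2 s)$. One logarithm in each term counts the partitions of the network that take turns. We ask whether this count must grow with the network when each shard deals with few others, and we show that it need not.

Suppose that the sets of shards that transactions may access are known in advance, and that each shard lies in at most $\Delta$ of them. We compute a fixed timetable in deterministic polynomial time. In the synchronous model, it serves transactions arriving online with latency $O(kl+kd\log s\log\Delta)$. In particular, every batch has a centrally computed schedule of length $O(kl+kd\log s\log 2l)$.

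We also prove two lower bounds, for $(\log\log s)^2\le\log\Delta\le\log s/\log\log s$. For $k=2$, our distance term is within $O(\log\log s)$ of the best possible for timetables with load term $O(l)$. For $k=\lceil\log\log\Delta\rceil$, it is within $O((\log\log s)^3)$ of the best possible for all stateful schedules, including offline ones.

## 1 Introduction

Sharding increases the capacity of a blockchain by dividing its nodes and accounts into groups that work in parallel. A transaction that touches several shards must be ordered consistently at all of them, and this coordination takes time.

We consider the stateful model of Adhikari, Busch and Popovic [1]. A *leader* shard collects the current states of the shards that a transaction accesses, executes the transaction, and returns the result. Their multi-leader scheduler uses $O(\log s)$ partitions of the network at each distance scale. Each cluster at the relevant scale has diameter $O(d\log s)$, and each transaction fits in a cluster of some partition. The partitions take turns, which accounts for the term $d\log^2 s$ in the latency.

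These partitions are built to serve every transaction that the distances permit. A workload may use far fewer. For example, each shard may settle transfers with a short list of partners. In a batch of load $l$, each shard appears in at most $l$ transactions, however large the network is. This leads to our question:

> Is the number of partitions that must take turns governed by the size of the network, or by the number of different transactions that one shard takes part in?

We call the family of possible destination sets the *access pattern*. Its *degree* $\Delta$ is the largest number of these sets that contain one shard.

**Contributions.** We show that about $\log\Delta$ partitions suffice for fixed $k$ (see also Table 1).

- **Shard Clustering.** Every pattern has $O(k\log\Delta)$ partitions into clusters of diameter $O(d\log s)$ such that each destination set lies inside a cluster in a constant fraction of them (Theorem 1). In particular, every $s$-vertex graph of maximum degree $\Delta$ has $O(\log\Delta)$ partitions of weak diameter $O(\log s)$ such that each edge is uncut in at least $1/20$ of them. To our knowledge this is new even for graphs.

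- **Timetable Scheduler.** For a known pattern, we give a synchronous online scheduler with latency $40kl+O(kd\log s\log\Delta)$ (Theorem 7). For fixed $k$ and polylogarithmic $\Delta$, this is $O(l+d\log s\log\log s)$. In a centrally planned batch, the bound for a transaction depends only on the loads of its own destinations (Corollary 8).

- **Lower Bounds.** In the range of $\Delta$ given in the abstract, the term $d\log s\log\Delta$ is necessary up to powers of $\log\log s$ in two cases (Theorem 9). The first is timetables with load term $O(l)$, already for $k=2$. The second is arbitrary stateful schedules with $k=\lceil\log\log\Delta\rceil$.

Our distance term improves on that of [1] when $k\log\Delta=o(\log s)$. The price is knowledge of the pattern, which the scheduler of [1] does not need.

**Paper Organization.** Section 2 discusses related work and Section 3 defines the model. Section 4 gives the clustering and the scheduler. Section 5 proves the lower bounds, and Section 6 concludes.

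## 2 Related Work

Batch scheduling for sharded blockchains was studied in [2], and stability under adversarial arrivals in [3]. Both use stateless leaders, which pay a round trip for each color class of the conflict graph. The stateful model of [1] separates the cost of load from the cost of distance. Its competitive ratio is obtained by dividing the latency in Table 1 by the lower bound $\Omega(l+d)$. We work with latency directly.

| | Setting | Latency |
|---|---|---|
| [2] | Batch, stateless | $O(kld)$ |
| [1] | Online, pattern unknown | $O(l\log s\cdot\min\{k,\sqrt s\}+d\log^2s)$ |
| Theorem 7 | Online, pattern known | $O(kl+kd\log s\log\Delta)$ |
| Corollary 8 | Batch, planned centrally | $O(kl+kd\log s\log 2l)$ |

*Table 1: Upper bounds under synchronous communication.*

Coverings by $O(\log s)$ partitions of logarithmic diameter go back to Awerbuch and Peleg [4] and Linial and Saks [5]. The usual way to replace a global parameter by a local one is the Lovász Local Lemma, as in packet routing [6] and in decompositions of doubling metrics [7]. It does not apply directly here. In the standard random partitions, the events that two edges are cut can be dependent at distance $\Theta(\log s)$, and a ball of that radius may contain the whole graph.

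Our clustering uses weighted region growing [8] as a subroutine. Its progress measure is a product of shares. This is the quantity in the labelings with which Lu and Man bound the spectral radius of a hypergraph [9]. Our new step is an exchange argument that raises this product for every unserved set at once.

Our lower bound builds on the work of Chen, Huang, Tan and Xu on tree covers [10]. They use the $\mathbb Z_p$ Borsuk–Ulam theorem to find a distribution under which all labels are spread out, and then sample a pair from it. We use the same plan and add an expander of large girth, which accounts for the time needed to move between leaders. Petruschka, Petruschka and Tzalik [11] convert a Ramsey cover with $N$ trees into an ordinary tree cover with about $\sqrt N$ trees. That saving comes from serving pairs only, and it does not involve the degree.

## 3 Technical Preliminaries

### 3.1 Blockchain Sharding Model

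There are $s\ge2$ shards with an integer metric $\operatorname{dist}$. As in [1], each shard runs an internal consensus protocol and is treated as one reliable party. Time is synchronous, and a message from $u$ to $v$ takes $\operatorname{dist}(u,v)$ steps regardless of its size. We write $\log$ for the logarithm in base 2.

### 3.2 Transactions and Access Patterns

A transaction is generated at a *home shard*. It accesses a nonempty set of at most $k$ *destination shards*, each within distance $d$ of the home, where $d\geq1$ is an integer. Two transactions *conflict* if they share a destination.

A transaction is *pending* until its outcome is recorded at its destinations and reported to its home. The length of this period is its *latency*. The *load* $l$ is the largest number of simultaneously pending transactions with a common destination. Unlike [1], we allow several pending transactions per home. A *batch* is a set of transactions generated at time 0.

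An *access pattern* $\mathcal H$ is a family of possible destination sets that includes the destination set of every transaction. Each member has size at most $k$ and diameter at most $2d$. Let $\deg(v)$ be the number of members that contain $v$, and let $\Delta\ge2$ bound all degrees.

### 3.3 Stateful Schedules and Timetables

The *state* of a shard consists of its accounts. It starts at that shard, travels by message, and is held by at most one shard at a time. In one step, a shard may *execute* (pre-commit or abort) any set of pairwise non-conflicting transactions whose destination states it holds.

In a *timetable scheduler*, the movement of the states is a deterministic function of the network, the pattern and the time. It does not depend on the transactions.

A *meeting* is a triple $(e,c,t)$ such that shard $c$ holds all states of $e\in\mathcal H$ in step $t$. Meetings satisfy two conditions.

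- **(C1)** For each meeting $(e,c,t)$ and each $v\in e$, we have $\operatorname{dist}(v,c)\le t$.
- **(C2)** For meetings $(e,c,t)$ and $(e',c',t')$ with $e\cap e'\ne\emptyset$, we have $\operatorname{dist}(c,c')\le|t-t'|$.

Our lower bounds rest on these conditions. They do not cover speculative execution, or protocols in which several shards re-execute one transaction.

## 4 Timetable Scheduler

### 4.1 Shard Clustering

Let $D=4d\lceil\log 4s\rceil$. Call a subfamily $I\subseteq\mathcal H$ *gatherable* if every connected component of the hypergraph $I$ has diameter less than $D$ in the shard metric. These components will be the clusters. A subfamily of a gatherable family is gatherable. So is the union of two gatherable families that have no shard in common.

**Theorem 1.** *There are gatherable families $I_1,I_2,\dots$ such that, for every $j$, each $e\in\mathcal H$ belongs to at least*
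$$\frac j{10}-\sum_{v\in e}\ln\deg(v)$$
*of $I_1,\dots,I_j$. The first $j$ families can be computed deterministically in time polynomial in $j$ and the input size. In particular, for $K=\lceil20k\ln\Delta\rceil$, each $e$ belongs to at least $K/20$ of the first $K$ families.*

We start with the standard region-growing argument. For weights $w$ and a family $X$, write $w(X)$ for the total weight of $X$.

**Lemma 2 (Region growing).** *For positive weights $w$ and nonempty $X\subseteq\mathcal H$, a gatherable $X'\subseteq X$ with $w(X')\ge w(X)/3$ can be found in polynomial time.*

*Proof.* Process each shard $c$ once. Let $x_i$ be $w(X)/(3s)$ plus the weight of the remaining sets contained in the ball of radius $2di$ about $c$. Take the least $i\geq0$ with $x_{i+1}\le2x_i$. Then $2^i\le3s+1$, so this ball has diameter less than $D$. Keep the remaining sets contained in the ball, discard the other remaining sets that meet it, and remove both kinds from consideration.

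The discarded sets lie in the next ball, so their weight is at most $x_{i+1}-x_i\le x_i$. No set remains at the end. Summing over the centers gives $w(X)\le2w(X')+w(X)/3$, where $X'$ is the family of kept sets. Sets kept for different centers are disjoint, so $X'$ is gatherable. ∎

To measure progress, we let each shard divide one unit among the sets that contain it. A *share system* $q$ consists of numbers $q_v(e)>0$ for $v\in e$, with $\sum_{e\ni v}q_v(e)\le1$ for every $v$. The *score* of $e$ is
$$\sigma_q(e)=\prod_{v\in e}q_v(e)\le1 .$$
Positive weights $w$ define the *proportional* share system $w(e)/W(v)$, where $W(v)=\sum_{e\ni v}w(e)$. We write $\sigma_w$ for its scores. Any share system can be made proportional at a small loss.

**Lemma 3 (Rebalancing).** *Let $q$ be a share system with all scores at least $\exp(-L)$. There are positive integer weights $w$, of total at most $40k|\mathcal H|(1+40L)$, such that $\sigma_w(e)\ge\frac{19}{20}\sigma_q(e)$ for all $e$. They can be found with at most that many unit increments.*

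*Proof.* Start with $w\equiv40k$. While some $e$ violates the required inequality, increase $w(e)$ by one.

An increment multiplies $\sigma_w(e)$ by at most $(1+\frac1{40k})^k\le\exp(1/40)$, and it increases no other score. Since $\ln\frac{19}{20}<-\frac1{20}$, every set that has ever been incremented satisfies
$$\ln\frac{\sigma_w(e)}{\sigma_q(e)}\le-\frac1{40}.$$
On the other hand, relative entropy is nonnegative, so at all times
$$\sum_e w(e)\ln\frac{\sigma_w(e)}{\sigma_q(e)}=\sum_v\sum_{e\ni v}w(e)\ln\frac{w(e)/W(v)}{q_v(e)}\ge0 .$$
A set that was never incremented contributes at most $40kL$ to the left side. Hence the incremented sets always have total weight at most $1600k|\mathcal H|L$, and the process stops. ∎

The next lemma is the main step. It finds a gatherable family whose members can pay for raising the score of every other set.

**Lemma 4 (Exchange).** *For positive integer weights $w$, there are a gatherable family $I$ and a share system $q'$ with*
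$$\sigma_{q'}(e)\ge\tfrac12\sigma_w(e)\quad(e\in I),\qquad\sigma_{q'}(e)\ge\tfrac76\sigma_w(e)\quad(e\notin I).$$
*They can be found in time polynomial in the input size and $w(\mathcal H)$.*

*Proof.* Start with $I=\emptyset$. For $X\subseteq\mathcal H\setminus I$, let $N_I(X)$ consist of the members of $I$ that intersect a member of $X$.

Suppose that $w(N_I(X))<w(X)/3$ for some $X$. Take $X'\subseteq X$ from Lemma 2 and replace $I$ by $(I\setminus N_I(X))\cup X'$. The two parts share no shard, so the new family is gatherable. Its weight is larger by at least one. After at most $w(\mathcal H)$ replacements,
$$w(N_I(X))\ge w(X)/3\qquad\text{for all }X\subseteq\mathcal H\setminus I. \tag{1}$$

By the max-flow min-cut theorem, (1) holds exactly when there are numbers $y(e',e)\ge0$, one for each intersecting pair $e'\in I$ and $e\notin I$, such that
$$\sum_{e'}y(e',e)=\frac{w(e)}3,\qquad\sum_{e}y(e',e)\le w(e').$$
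One maximum-flow computation finds either these numbers or a family $X$ that violates (1).

Now start from the proportional shares. For each intersecting pair, choose a common shard $v$ and move a share of $y(e',e)/(2W(v))$ from $e'$ to $e$ at $v$. The total at each shard is unchanged. Call the result $q'$.

A set $e\notin I$ has its shares multiplied by factors $1+x_v$ with $x_v\ge0$ and $\sum_vx_v=1/6$. The product of these factors is at least $7/6$. A set in $I$ has its shares multiplied by factors $1-x_v$ with $x_v\ge0$ and $\sum_vx_v\le1/2$. These factors are positive and their product is at least $1/2$. ∎

*Proof of Theorem 1.* Start with $q_v(e)=1/\deg(v)$. In round $j$, apply Lemma 3 and then Lemma 4. Output the resulting family as $I_j$ and continue with $q'$.

If $e\notin I_j$, the natural logarithm of its score rises by at least $\ln(\frac{19}{20}\cdot\frac76)>0.1$. If $e\in I_j$, it falls by at most $\ln\frac{40}{19}<0.9$. Scores never exceed one. So if $e$ belongs to $n_e$ of the first $j$ families,
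$$0\ge-\sum_{v\in e}\ln\deg(v)+0.1\,(j-n_e)-0.9\,n_e ,$$
which is the claimed bound.

In round $j$ we may take $L=k\ln\Delta+j$ in Lemma 3. All weights are therefore polynomially bounded integers, and each round takes polynomial time. ∎

### 4.2 Scheduler

The families $I_1,\dots,I_K$ are computed in advance. In each component of each family, one shard is designated as the leader. Time is divided into *slots* of $4D$ steps, which use the $K$ families cyclically. Transactions are ordered by age, with ties broken by identifier.

> **Algorithm 1: Timetable Scheduler**
>
> 1. **When a home shard generates $T$:** it timestamps $T$ and sends it to its destinations.
> 2. **When a slot with family $I$ begins:** each shard in a component of $I$ sends its state and its unfinished transactions to the leader of that component.
> 3. **In steps $D,\dots,3D-1$ of the slot:** a transaction is *ready* if it is unexecuted and the leader has received it from all its destinations. In each step, the leader scans the ready transactions from oldest to newest. It selects each one that conflicts with none selected earlier in this step, and executes the selected ones.
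> 4. **In step $3D$ of the slot:** the leader returns each state with the ordered list of its outcomes.
> 5. **When a state returns:** its shard appends the pre-committed subtransactions to its local chain, marks all the executed transactions as finished, and informs their homes.

#### 4.2.1 Correctness Analysis

**Lemma 5 (Safety).** *In Algorithm 1, conflicting transactions are executed in different steps, and the local chains agree with one serial execution.*

*Proof.* The components of a family are disjoint, so each state goes to at most one leader per slot. Their diameters are less than $D$, so the states arrive before execution starts and return before the next slot. Thus each transaction is executed at most once, on current states, and all its destinations record the same outcome.

Two conflicting transactions executed in the same step would have the same leader, which line 3 excludes. Sorting the transactions by execution step gives the serial order. ∎

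**Lemma 6 (Liveness).** *Let $T$ have destination set $e$, and let $l_v$ be the number of transactions pending for $v$ when $T$ is generated, including $T$. Then $T$ is executed within the first $\sum_{v\in e}l_v$ steps in which it is ready. In particular, every transaction commits or aborts.*

*Proof.* In a step in which $T$ is ready, the leader executes either $T$ or an older conflicting transaction. Such a transaction was pending when $T$ was generated, so there are fewer than $\sum_{v\in e}l_v$ of them. Once $T$ has reached its destinations, and until it is executed, it is ready in every new slot whose family contains $e$. By Theorem 1 these slots recur forever. ∎

#### 4.2.2 Performance Analysis

**Theorem 7.** *In the synchronous model with a known access pattern of degree at most $\Delta$, Algorithm 1 has latency at most $40kl+O(kd\log s\log\Delta)$.*

*Proof.* A transaction reaches its destinations within $d$ steps, and a new slot starts within $4D$ more. From then on, every $K$ consecutive slots last $4KD$ steps. They offer the transaction at least $(K/20)\cdot2D=KD/10$ ready steps.

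By Lemma 6, $\lceil10kl/(KD)\rceil$ such periods suffice. Including the report to the home, the latency is at most $40kl+4KD+4D+2d$. ∎

**Corollary 8 (Batches).** *Given a batch in which $l_v$ transactions access shard $v$, a schedule can be computed centrally in polynomial time in which a transaction with destination set $e$ has latency*
$$O\Big(\sum_{v\in e}\big(l_v+d\log s\log2l_v\big)\Big).$$
*The length of this schedule is $O(kl+kd\log s\log2l)$.*

*Proof.* Use the destination sets of the batch as the pattern, so that $\deg(v)\le l_v$. Start the timetable at time $d$.

Apply Theorem 1 to each complete period and to the final partial period. It shows that $e$ belongs to the families of at least $j/20-\sum_{v\in e}\ln l_v$ of the first $j$ slots. Each such slot offers $2D$ ready steps. By Lemma 6, it suffices to take $j=\lceil\sum_{v\in e}(20\ln l_v+10l_v/D)\rceil$ slots, each of length $4D$. ∎

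## 5 Lower Bounds

**Theorem 9.** *Fix $\alpha\ge1$. Let $s$ be sufficiently large, let $d\ge1$ be an integer, and let $(\log\log s)^2\le\log\Delta\le\log s/\log\log s$.*

*(a) There are a network of $s$ shards and a pattern with $k=2$, distance $d$ and degree at most $\Delta$ with the following property. If a timetable scheduler guarantees latency at most $\alpha l+\Gamma$ for all workloads, then*
$$\Gamma=\Omega_\alpha\!\left(\frac{d\log s\log\Delta}{\log\log s}\right).$$

*(b) For $k=\lceil\log\log\Delta\rceil$, there are a network of $s$ shards and a batch with distance $d$, load at most $\Delta$ and at most one transaction per home, for which every stateful schedule has length*
$$\Omega\!\left(\frac{d\log s\log\Delta}{k\log\log s}\right).$$

Both parts follow from one statement about graphs with unit edge lengths.

**Proposition 10.** *For each $\epsilon\in(0,1/4]$ there is a constant $C$ such that the following holds for all integers $k,J,\rho\ge2$. Put $R=J\rho$. There is a connected graph $Y$ with at most $R^{C(J+\rho)}$ vertices and maximum degree at most $(2^JR)^C$, with the following property.*

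*Let $\mathcal H$ consist of the nonempty sets of at most $k$ vertices that have a common neighbor. Take any collection of meetings that satisfies (C1) and (C2) and has integer times in $[0,R)$. Then some $e\in\mathcal H$ has meetings in at most $J(2\epsilon)^{k-1}+\frac12$ of the $J$ windows $[j\rho,(j+1)\rho)$.*

The graph combines a sphere with an expander. The sphere provides a place where, in every window, the nearby states are scattered across the expander. Expansion then shows that a random destination set at that place rarely meets.

### 5.1 Shard Graph

In Sections 5.1–5.3, constants may depend on $\epsilon$. Set
$$N=\lceil3/\epsilon\rceil,\quad h=2N,\quad m=Jh+1,\quad r=16\rho,\quad g=Nr,\quad\lambda=\frac{\epsilon}{8R^2}.$$
Let $p$ be the least prime greater than $h$. We write $\omega$ for a generator of $\mathbb Z_p$. On complex vector spaces it acts as multiplication by $\exp(2\pi i/p)$. A map is *equivariant* if it commutes with $\omega$.

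**Lemma 11.** *There is a regular graph $\Phi$ with degree $O(R^4)$, with $R^{O(\rho)}$ vertices, and with girth greater than $g$. Apart from a simple eigenvalue 1, all eigenvalues of its random-walk matrix are at most $\lambda$ in absolute value. The group $\mathbb Z_p$ acts on $\Phi$ by automorphisms, and each nonidentity element moves every vertex a distance greater than $g$.*

*Proof.* Choose a prime $P\equiv1\pmod4$ with $P=\Theta(\lambda^{-2})$, where the implied constants are large. Linnik's theorem [12] says that the least prime in a reduced residue class is at most polynomial in the modulus. So there is a prime $Q\equiv1\pmod{4P^g}$ with $Q\le P^{O(g)}$. By quadratic reciprocity, $P$ is a square modulo $Q$.

For such primes, Lubotzky, Phillips and Sarnak [13] construct a connected, non-bipartite, $(P+1)$-regular graph on $n=Q(Q^2-1)/2$ vertices. Its girth is at least $2\log_PQ>g$, and its nontrivial adjacency eigenvalues are at most $2\sqrt P$ in absolute value.

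We next use [14, Theorem 2]. Consider a $\delta$-regular graph on $n$ vertices, with $2\le\delta\le\sqrt{n/(3\ln n)}$, whose nontrivial eigenvalues are at most $\theta$ in absolute value, where $\theta\ge\sqrt\delta$. The theorem says that all new eigenvalues of a random $\mathbb Z_p$-lift are $O(\theta)$ in absolute value, with probability $1-p\exp(-\Omega(n/\delta^2))$. This probability is positive for our graph. Let $\Phi$ be such a lift.

Lifting does not decrease girth. A path between two vertices of one orbit projects to a non-backtracking walk that returns to its start. This walk contains a cycle, so the path is longer than $g$. ∎

Let $\mathbb S$ be the unit sphere of $\mathbb C^m$, and put $\eta=1/(4pR)$. Distinct points of one orbit in $\mathbb S$ are at least $4/p$ apart. Choose a maximal $\omega$-invariant set $\mathcal N\subset\mathbb S$ with pairwise distances at least $\eta$. By maximality, the open $\eta$-balls about $\mathcal N$ cover $\mathbb S$. Comparing volumes gives $|\mathcal N|\le(3/\eta)^{2m}$, and a ball of radius $2\eta$ contains at most $5^{2m}$ points of $\mathcal N$.

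Define $\tilde Y$ on the vertex set $\mathcal N\times V(\Phi)$. Join $(z,\phi)$ and $(z',\phi')$ when $|z-z'|\le2\eta$ and $\phi\phi'$ is an edge of $\Phi$. We allow $z=z'$. This is a tensor product of connected non-bipartite graphs, so it is connected.

Let $\omega$ act on both coordinates, and let $Y$ be the quotient graph. Its size and degree are as required. Distinct vertices of one orbit are at distance at least $(4/p)/(2\eta)=8R$ in $\tilde Y$. Consequently,
$$\text{distances of at most }4R\text{ in }\tilde Y\text{ are preserved in }Y. \tag{2}$$

### 5.2 Detecting Concentrated States

**Lemma 12.** *There is a continuous equivariant map $f$ from the probability distributions on $V(\Phi)$ to $\mathbb C^h$ such that $f(\nu)\ne0$ whenever $\nu$ gives mass at least $\epsilon$ to some ball of radius $2\rho$.*

*Proof.* A *segment* is a path in $\Phi$ with at most $r$ edges, possibly a single vertex. By the girth bound, every non-backtracking walk with at most $r$ edges is a segment. Each segment is the unique shortest path between its ends.

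A vertex set is *closed* if it contains every segment whose ends it contains. Write $\operatorname{cl}A$ for the least closed set containing $A$. A nonempty closed set is *thin* if it is a union of at most $h$ segments. A closed set meets a segment in a subpath or not at all, so nonempty closed subsets of thin sets are thin.

*Step 1: a function that detects heavy balls.* For a vertex $\phi$ and a neighbor $u$, let $\Lambda(\phi,u)$ be the set of vertices within distance $4\rho$ of $\phi$ whose shortest path from $\phi$ avoids $u$. Put
$$b_\nu(\phi)=\max\Big\{0,\ \min_u\nu(\Lambda(\phi,u))-\epsilon/3\Big\}.$$
The map $\nu\mapsto b_\nu$ is continuous and equivariant.

A ball of radius $2\rho$ induces a tree. This tree has a centroid $\phi$, whose removal leaves components with at most half of the mass of the tree each. If the ball has mass at least $\epsilon$, then $\nu(\Lambda(\phi,u))\ge\epsilon/2$ for every $u$. Hence $b_\nu\ne0$.

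*Step 2: if $b_\nu\neq0$, its support lies in a thin set.* Let $Z$ be a minimal subset of the support whose closure contains the support, and fix $\phi\in Z$. The shortest paths from $\phi$ to the other points of $Z$ within distance $8\rho$ all pass through one neighbor $u_\phi$. Otherwise $\phi$ would lie on a segment between two other points of $Z$, contradicting minimality. If there are no such points, choose $u_\phi$ arbitrarily.

For $a\in\Lambda(\phi,u_\phi)$, the unique nearest point of $Z$ is $\phi$. Indeed, a point of $Z$ more than $8\rho$ from $\phi$ is more than $4\rho$ from $a$. For any other point of $Z$, the walk from $a$ through $\phi$ to that point is a segment. The sets $\Lambda(\phi,u_\phi)$ are therefore disjoint. Each has mass greater than $\epsilon/3$, so $|Z|\le N$.

Start with the edgeless graph on $Z$. While its vertex set is not closed, add a segment whose ends are present and whose interior is nonempty and new. Each addition joins two components or closes a cycle. After $N$ additions there would be a cycle of length at most $Nr=g$, which is impossible. Hence $\operatorname{cl}Z$ is a union of at most $2N=h$ segments.

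*Step 3: a map to a sphere.* Let $\Sigma$ be the simplicial complex whose faces are the nonempty subsets of thin sets. We construct a continuous equivariant map $G$ from $\Sigma$ to the unit sphere $S^{2h-1}\subset\mathbb C^h$.

A thin set cannot contain an orbit, since an orbit has $p>h$ points and no two of them lie on a segment. As $p$ is prime, $\mathbb Z_p$ acts freely on the thin sets. We can therefore write each thin set $F$ as a union of segments $P_1(F),\dots,P_h(F)$, with repetitions allowed, so that $P_i(\omega F)=\omega P_i(F)$.

The *type* of a face $A$ is $(F,L_1,\dots,L_h)$. Here $F=\operatorname{cl}A$, and $L_i$ is the least subpath of $P_i(F)$, possibly empty, that contains $A\cap P_i(F)$. For a type that occurs, let $A_-$ be the set of ends of the $L_i$, and put
$$A_+=F\setminus\bigcup_i\big(P_i(F)\setminus L_i\big).$$
Then $|A_-|\le2h$. Also $\operatorname{cl}A_-=F$, because $A\subseteq\bigcup_iL_i\subseteq\operatorname{cl}A_-$. It follows that the faces of this type are exactly the sets between $A_-$ and $A_+$.

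Order the types lexicographically by the key $(|F|,\sum_i|L_i|)$. A subface of a face has either the same type or a smaller key. We define $G$ in this order, one orbit of types at a time. When a type is reached, $G$ is defined on exactly those faces of the simplex $A_+$ that do not contain $A_-$. There are two cases.

- If $A_+\ne A_-$, these faces form a cone with apex any vertex of $A_+\setminus A_-$. The map on them is null-homotopic, so it extends to the simplex.
- If $A_+=A_-$, they form the boundary of the simplex. This is empty or a sphere of dimension at most $2h-2$. The map extends because $S^{2h-1}$ is $(2h-2)$-connected.

Equivariance then defines $G$ on the other $p-1$ types of the orbit. There is no clash, since these types consist of different faces.

Finally, view the points of $\Sigma$ as probability vectors. Put $f(\nu)=\|b_\nu\|_1\,G(b_\nu/\|b_\nu\|_1)$, and $f(\nu)=0$ when $b_\nu=0$. By Step 2 this is well defined. It is continuous because $G$ is bounded, and Step 1 gives the remaining properties. ∎

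### 5.3 Proof of Proposition 10

*Lifting the meetings.* Let $e$ be a set of at most $k$ vertices of $\tilde Y$ with a common neighbor. Declare $(e,c,t)$ a meeting in $\tilde Y$ if its image is a meeting in $Y$ and $c$ is within distance $R$ of some vertex of $e$.

By (C1), $e$ has meetings at exactly the same times as its image. The leaders of two intersecting sets are within distance $2R+4\le4R$, so (2) shows that (C2) still holds. The lifted collection is $\omega$-invariant. We may therefore work in $\tilde Y$.

Write $\bar c$ for the $\Phi$-coordinate of a vertex $c$. For a vertex $a$ and a window $j$, let $\psi_j(a)=\bar c$, where $c$ is the leader of the earliest meeting in that window whose set contains $a$. This leader is unique by (C2). If there is no such meeting, put $\psi_j(a)=\bar a$. Each $\psi_j$ is equivariant.

*A point where the states are scattered.* For $x\in\mathbb S$, let $\beta_x$ be the distribution on $\mathcal N$ with $\beta_x(z)$ proportional to $\max\{0,\eta-|x-z|\}$. Let $\mu_x$ be the product of $\beta_x$ and the uniform distribution on $V(\Phi)$. Let $\nu_{x,j}$ be the distribution of $\psi_j(a)$ when $a$ is drawn from $\mu_x$.

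The map $x\mapsto(f(\nu_{x,j}))_{0\le j<J}$ is continuous and equivariant, with values in $\mathbb C^{m-1}$. The $\mathbb Z_p$ Borsuk–Ulam theorem [15] says that every continuous equivariant map from $\mathbb S$ to $\mathbb C^{m-1}$ has a zero. Fix a zero $x$ and write $\mu=\mu_x$. By Lemma 12,
$$\text{every }\nu_{x,j}\text{ gives mass less than }\epsilon\text{ to every ball of radius }2\rho. \tag{3}$$

*A random destination set.* Choose $\phi\in V(\Phi)$ uniformly. Let $\mu^\phi$ be the product of $\beta_x$ and the uniform distribution on the neighbors of $\phi$. Draw $a_1,\dots,a_k$ independently from $\mu^\phi$, and put $e=\{a_1,\dots,a_k\}$. For any $z$ in the support of $\beta_x$, the vertex $(z,\phi)$ is a common neighbor of $e$.

For a vertex set $A$, the function $\phi\mapsto\mu^\phi(A)$ is obtained by applying the random-walk matrix of $\Phi$ to a function with values in $[0,1]$ and mean $\mu(A)$. Hence
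$$\mathbb E\,\mu^\phi(A)=\mu(A),\qquad\operatorname{Var}\mu^\phi(A)\le\lambda^2\mu(A). \tag{4}$$

Let $A_{c,t}$ be the union of the sets that meet at leader $c$ at time $t$. For fixed $t$, these unions are disjoint by (C2). So $\sum_{c,t}\mu(A_{c,t})\le R$. Call $(c,t)$ *small* if $\mu(A_{c,t})<1/(8R)$, and *large* otherwise. At most $8R^2$ pairs are large. By (4), the expected number of small pairs with $a_1,a_2\in A_{c,t}$ is at most
$$\sum_{(c,t)\text{ small}}\big(\mu(A_{c,t})^2+\lambda^2\mu(A_{c,t})\big)\le\tfrac18+\lambda^2R .$$

For a large pair $(c,t)$ in window $j$, let $U_{c,t}$ be the set of vertices $a$ with $\psi_j(a)$ within distance $2\rho$ of $\bar c$. By (3), $\mu(U_{c,t})<\epsilon$. Call $\phi$ *good* if $\mu^\phi(U_{c,t})\le2\epsilon$ for all large pairs. By (4) and Chebyshev's inequality, $\phi$ fails to be good with probability at most $8R^2\lambda^2/\epsilon$.

Condition on a good $\phi$ and on $a_1$, and fix a window $j$. If $a_1$ lies in $A_{c,t}$ for no large pair of this window, then $e$ can meet in this window only at a small pair. Otherwise, fix one such large pair $(c,t)$.

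Suppose that $e$ meets in window $j$ at a leader $c'$. By (C2), $\bar c'$ is within distance $\rho$ of $\bar c$ and of every $\psi_j(a_i)$. Thus $a_2,\dots,a_k\in U_{c,t}$, which has probability at most $(2\epsilon)^{k-1}$.

The expected number of windows in which $e$ meets is therefore at most
$$\tfrac18+\lambda^2R+\frac{8JR^2\lambda^2}{\epsilon}+J(2\epsilon)^{k-1}\le\tfrac12+J(2\epsilon)^{k-1}.$$
Some choice of $e$ meets in no more windows than this. Its image in $Y$ is the required set. ∎

### 5.4 Proof of Theorem 9

For (a), take $k=2$ and $\epsilon=1/(16\alpha)$. For (b), take $k=\lceil\log\log\Delta\rceil$ and $\epsilon=1/4$. For a sufficiently small constant $\gamma\le1/8$, apply Proposition 10 with
$$J=\Big\lfloor\frac{\gamma\log\Delta}k\Big\rfloor,\qquad\rho=\Big\lfloor\frac{\gamma\log s}{\log\log s}\Big\rfloor .$$
Both numbers tend to infinity with $s$, and $R=J\rho\le\log^2s$.

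The graph $Y$ has at most $s^{4C\gamma}\le\sqrt s$ vertices. A member of $\mathcal H$ that contains a given vertex is determined by a neighbor of that vertex and $k-1$ neighbors of that neighbor. So the logarithm of the degree of $\mathcal H$ is at most
$$Ck(J+\log R)\le C\gamma\log\Delta+2Ck\sqrt{\log\Delta}\le\log\Delta .$$
In particular, $|\mathcal H|\le\Delta\sqrt s\le s/2$.

The shards are the vertices of $Y$ together with copies of these vertices, $s$ in all. Each $e\in\mathcal H$ gets its own copy of a common neighbor as its home. For distinct shards, let the distance be $d\max\{1,\operatorname{dist}_Y\}$, where $\operatorname{dist}_Y$ is the distance between the underlying vertices.

Take the meetings of a schedule before time $Rd$. Replace each leader by its underlying vertex and each time $t$ by $\lfloor t/d\rfloor$. Distances in $Y$ are integers, so (C1) and (C2) hold in $Y$, and Proposition 10 applies.

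(a) Some $e$ meets in at most $J/(8\alpha)+1/2\le J/(4\alpha)$ windows. It thus meets in at most $Rd/(4\alpha)$ steps before time $Rd$, whatever the workload is. At time 0, generate $l=\lfloor Rd/(4\alpha)\rfloor+1\le Rd/(2\alpha)$ transactions with destination set $e$. They conflict pairwise, so one of them is not executed before time $Rd$. Hence $\Gamma\ge Rd-\alpha l\ge Rd/2$.

(b) Take one transaction for each member of $\mathcal H$. Since $J\le2^k/8$, we have $J2^{-(k-1)}+1/2<1$. Some destination set therefore has no meeting before time $Rd$.

In both cases $Rd=\Omega(d\log s\log\Delta/(k\log\log s))$, as required. ∎

## 6 Conclusion

When the access pattern is known, the number of partitions that must take turns is $O(k\log\Delta)$, whatever the size of the network. This gives latency $O(kl+kd\log s\log\Delta)$ in the synchronous stateful model. The distance term is optimal up to powers of $\log\log s$ in the two cases of Theorem 9.

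Three questions remain open. For fixed $k$, our lower bound covers only timetables with load term $O(l)$, so other schedules might depend more weakly on $\Delta$. We do not know whether the factor $k$ in the number of partitions is necessary. We also do not know whether the same latency is possible when the shards must discover the pattern as transactions arrive.
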